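# Near-Optimal Compression of Conditional Probability Tables into NAT Models in Time Polynomial in Table Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compressing a conditional probability table (CPT) into a Non-impeding noisy-AND Tree (NAT) model means choosing a tree and parameters whose CPT is close to the given one. Existing methods take the tree from pairwise causal interactions and fit the parameters by gradient descent, with no guarantee on the resulting distance. We give an approximation scheme that optimizes both together. Its input is any explicit CPT with $N$ rows, over variables of bounded domain size, with uniform or product row weights. It returns a NAT model whose squared Euclidean distance is at most $(1+\varepsilon)\,\mathrm{OPT}+\alpha$, in time $\mathrm{poly}(N,1/\alpha)\,2^{\mathrm{poly}(1/\varepsilon)}$. The same holds for Kullback-Leibler distance when models are smoothed to a fixed positive probability floor. Under the Exponential Time Hypothesis, the Euclidean problem has no scheme polynomial in $N$, $1/\alpha$ and $1/\varepsilon$, even for binary variables and uniform weights. Under the same bounds on domain size, the scheme extends to parent divorcing with bounded hidden variables, to read-once formulas, and to tree tensor networks of bounded rank.

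*Keywords:* Bayesian networks; causal models; non-impeding noisy-AND trees; compression; approximation schemes

## 1. Introduction

A CPT in a discrete Bayesian network has one row for each configuration of $n$ causes, so its number of rows $N$ is exponential in $n$. Local models such as noisy-OR [1] replace the table by $O(n)$ parameters. NAT models [2] do so while letting groups of causes reinforce or undermine each other, and they can speed up inference [3]. To obtain these benefits for an existing table, one must *compress* it, that is, find a NAT model at minimum distance from it.

The established method [4, 5] reads a pairwise causal interaction (PCI) pattern from the table, extracts candidate NATs from the pattern, and fits their parameters by gradient descent. Xiang [6] showed how to perform the extraction through bipartitions of the causes, without a database of all NATs. That work leaves open whether a nearly best model can be found without searching all $2^{\Theta(n\log n)}=N^{\Theta(\log\log N)}$ NATs. Even for one NAT, fitting the parameters is a non-convex problem.

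We answer this question for bounded domain sizes and product row weights, which include the usual uniform weights.

1. PCI patterns give no guarantee. A full, valid pattern can identify a NAT whose best squared Euclidean distance exceeds the optimum by a factor $\Omega(2^n/n^2)$ (Proposition 1).
2. For every target CPT, a NAT model with squared Euclidean distance at most $(1+\varepsilon)\mathrm{OPT}+\alpha$ can be computed deterministically in time $\mathrm{poly}(N,1/\alpha)\,2^{\mathrm{poly}(1/\varepsilon)}$. Thus $\alpha$ can be any inverse polynomial of the table size. The result also holds for Kullback-Leibler (KL) distance over NAT models smoothed to a fixed floor (Theorem 5).
3. Under the Exponential Time Hypothesis (ETH), the Euclidean guarantee cannot be achieved in time $2^{o(n\log n)}$ when $\varepsilon=n^{-40}$ and $\alpha=2^{-n}n^{-85}$ (Theorem 6). Exponential dependence on a power of $1/\varepsilon$ is therefore necessary.

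We know of no earlier polynomial-time approximation guarantee for NAT compression. The closest results concern tensor networks, whose parameters are unconstrained. On a given tree, truncated singular value decompositions lose a factor $O(n)$ in squared error [7, 8]. Mahankali, Woodruff and Zhang [9] reach $1+\varepsilon$ for tensor trains in a given order. They either enlarge the rank or, at bounded rank, spend time $\exp(\Theta(n^2\varepsilon^{-1}\log(n/\varepsilon)))$, which is superpolynomial in $N$ for bounded domains. Agnostic learners for product states [10] and for matrix product states and tree networks [11] have additive error. The relative-error approximation in [11] also enlarges the rank. Our scheme has relative error up to the term $\alpha$, stays inside a prescribed class of gates, and finds the tree.

Several ingredients are borrowed. Dynamic programming over discretized summaries of partial tensor networks appears in [11, 12, 13]. Summarizing a vector by its components along a few singular directions is a standard idea for dense problems [14], and similar reductions are used in [10, 11]. Lemma 1 is a dimension-free form of familiar covering bounds for polynomial images [15]. Our lower bound follows the strategy of Ilango [16], who proved ETH-hardness of fitting read-once formulas to partial truth tables by a reduction from a problem in [17]. The new steps are two bounds on the number of non-interchangeable subtrees at relative accuracy, an algorithm that alternates between these bounds, and a reduction that works for complete tables and continuous parameters.

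Section 2 reviews NAT models and Section 3 specifies the task. Section 4 proves the two bounds. Section 5 presents and analyzes the algorithm. Section 6 proves the lower bound, and Section 7 treats other models.

## 2. Background

Let $e$ be an effect with values $e^0,\dots,e^\eta$, and let $C=\{c_1,\dots,c_n\}$, $n\ge2$, be its causes. Values with superscript 0 are *inactive*, and the others are *active*. Every variable has between 2 and $\kappa$ values. As an exception, we allow one persistent leaky cause, which has a single, active value. Hence $2^{n-1}\le N\le\kappa^n$.

A NAT is a tree of *direct* and *dual* gates in which each cause is an input exactly once. A direct gate multiplies the probabilities of its input events $e\ge e^k$, and a dual gate multiplies those of its input events $e<e^k$. Inactive causes are left out of the tree [2]. These products describe the minimum and the maximum of independent variables, which gives the following equivalent definition.

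**Definition 1.** *A* **NAT model** *is a NAT together with a single-causal distribution $P(e^k\leftarrow c_i^j)$, $k=0,\dots,\eta$, for each active value $c_i^j$. Given a configuration of $C$, each active cause independently draws a state $k$ from its distribution, and each inactive cause takes the state $\bot$. A direct gate returns the minimum, and a dual gate the maximum, of its inputs other than $\bot$. It returns $\bot$ if there are none. The effect is $e^k$ if the output gate returns $k$, and $e^0$ if it returns $\bot$.*

For binary variables, we write $p_v$ for the single-causal success probability of a cause $v$. We write $f(S)$ for the probability of $e^1$ when exactly the causes in $S$ are active.

**Example 1.** *Let a dual gate over $a,b$ feed, together with $c$, into a direct gate. Then $f(\{a,c\})=p_ap_c$ and $f(\{a,b,c\})=(p_a+p_b-p_ap_b)p_c$.*

The PCI bit of two causes is $r$ (reinforcing) if their paths first meet at a dual gate, and $u$ (undermining) otherwise. The full pattern of bits determines the NAT, once adjacent gates of equal type are merged [6]. We call the graph of $r$-pairs the *reinforcement graph*. It has no induced path on four vertices, because such a path is a PCI core in the sense of [6, Theorem 5]. In other words, it is a cograph [18].

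## 3. Near-Optimal NAT Compression

### 3.1. The Task

The input is a target CPT $t$ and a positive product distribution $\mu$ on its rows, both rational. The distance of a CPT $f$ from the target is
$$D(f)=\sum_{x}\mu(x)\,\frac1{\eta+1}\sum_{k=0}^{\eta}d\big(t(e^k|x),f(e^k|x)\big).$$
We treat two cases.

* **Euclidean.** Here $d(a,b)=(a-b)^2$, so $D$ is the squared Euclidean distance, normalized. Put $I=[0,1]$ and $W=2$.
* **KL.** Here $d(a,b)=a\ln(a/b)-a+b$, so $D$ is the average KL divergence divided by $\eta+1$. Given $0<\lambda\le1/(2\kappa)$, we use *$\lambda$-smoothed* NAT models, in which each CPT entry $b$ is replaced by $(1-(\eta+1)\lambda)b+\lambda$. Put $I=[\lambda,1]$ and $W=\lambda^{-2}$.

In both cases the target is unrestricted and the entries of the model lie in $I$. OPT denotes the minimum of $D$ over the models under consideration.

We have $\partial d(a,b)/\partial b=\psi(b)(b-a)$, where $\psi(b)=2$ or $\psi(b)=1/b$. The function $\psi$ is at least 1 on $(0,1]$, and both $\psi$ and $|\psi'|$ are at most $W$ on $I$. For $a\in[0,1]$ and $b,b'\in I$, it follows that $d(a,\cdot)$ is $W$-Lipschitz on $I$, and
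$$\tfrac12(a-b)^2\le d(a,b)\le W,\tag{1}$$
$$d(a,b')=d(a,b)+(b'-b)^2\,\beta(b,b')-(a-b)(b'-b)\,\chi(b,b').\tag{2}$$
Here
$$\beta(b,b')=\int_0^1 s\,\psi(b+s(b'-b))\,ds,\qquad \chi(b,b')=\int_0^1\psi(b+s(b'-b))\,ds.$$
Both take values in $[0,W]$ and are $W$-Lipschitz in each argument.

For binary variables, the rule in [6] assigns the bit $u$ to a pair whose joint success probability is below both single-causal ones. This can be misleading about the rest of the table.

**Proposition 1.** *For binary variables, uniform weights and Euclidean distance, there are targets with $\mathrm{OPT}\le n^22^{-n}$ whose PCI pattern is full and valid, while every model with that pattern has distance at least $1/16-o(1)$.*

Proof: Let $t(\emptyset)=0$, and let $t(S)=2^{-|S|}$ for $1\le|S|\le2$. For $|S|\ge3$, let $t(S)$ be $1/2$ if $c_1\in S$ and 0 otherwise. A single dual gate with $p_{c_1}=1/2$ and all other parameters 0 errs on at most $n^2$ rows.

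Every PCI bit of $t$ is $u$, so the pattern identifies a single direct gate. Its models satisfy $f(S)\ge f(S\cup\{c_1\})$ for nonempty $S$. If $c_1\notin S$ and $|S|\ge3$, these two rows have targets 0 and $1/2$, so their squared errors sum to at least $1/8$. There are $(1-o(1))2^{n-1}$ such pairs of rows. □

### 3.2. Tree Models

It is convenient to solve a more general problem. Fix a number $q$ of hidden states, and write $[q]=\{1,\dots,q\}$.

**Definition 2.** *A* **library** *consists of the following rational stochastic tables:*

* *for each cause $c_i$, a nonempty finite set $\mathcal A_i$ of input tables from the values of $c_i$ to $[q]$;*
* *a nonempty finite set $\mathcal B$ of gates from $[q]^2$ to $[q]$;*
* *an output table $O$ from $[q]$ to the values of $e$, with entries in $I$.*

*A* **tree over** *$X\subseteq C$ is an ordered binary tree with one input node for each $c_i\in X$. That node carries a table of $\mathcal A_i$, and every other node carries a gate of $\mathcal B$. The* **message** *of the tree maps each configuration of $X$ to the distribution of the state of its top node. A tree over $C$, followed by $O$, defines a CPT.*

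Throughout, $0<\varepsilon,\alpha\le1$. Constants in $O(\cdot)$ depend only on $\kappa$ and $q$. Running times omit a factor polynomial in the bit length of the input, which includes the library.

## 4. Properties of Cause Bipartitions

This section shows that, for each bipartition $\{X,C\setminus X\}$, the trees over $X$ fall into few classes of interchangeable ones.

### 4.1. Messages and Contexts

Fix a nonempty $X\subseteq C$. Let $x$ range over configurations of $X$. Let $y$ range over pairs consisting of a configuration of $C\setminus X$ and a value of $e$. Under the weights that define $D$, the variables $x$ and $y$ are independent. Expectations, inner products and $L^2$ norms $\|\cdot\|$ refer to these weights. We write the target as $t(x,y)$.

**Definition 3.** *A* **message** *on $X$ is any function $G$ that maps each $x$ to a probability vector in $\mathbb R^q$. A* **context** *is any function $K$ that maps each $y$ to a vector in $I^q$. Their loss is*
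$$L(G,K)=\mathbb E\,d\big(t(x,y),\,G(x)\cdot K(y)\big).$$

Suppose that a tree over $C$ has a subtree over $X$ with message $G$. Then its distance is $L(G,K)$, where $K_j(y)$ is the probability of the effect value in $y$, given the other causes and state $j$ at the top of the subtree. This $K$ is a context, since its entries are convex combinations of entries of $O$. It does not change when the subtree is replaced.

Now fix $\sigma\ge\alpha$, which will serve as a guess of OPT.

**Definition 4.** *The set $X$ is* **viable** *if some message and context have loss at most $4\sigma$. For $0<\theta\le1$, a set of messages is a* **$\theta$-class** *if, for all its members $G,G'$ and all contexts $K$,*
$$L(G',K)\le L(G,K)+\theta\,\big(L(G,K)+\sigma\big).$$

For the rest of this section, $X$ is viable. Fix $G_0,K_0$ with $L_0=L(G_0,K_0)\le4\sigma$. Put $f_0=G_0\cdot K_0$ and $\rho=t-f_0$. By (1), $\|\rho\|^2\le8\sigma$. This reference pair is used only in the analysis.

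For a message $G$, let $H=(G,G_0)$, a list of $2q$ functions of $x$. Gram-Schmidt orthogonalization gives a *frame* $Q=(Q_1,\dots,Q_{2q})$ of pairwise orthogonal functions, each of norm 1 or 0. We have $Q=VH$ for some $2q\times2q$ matrix $V$, and
$$H_j=\sum_iR_{ij}Q_i,\qquad R_{ij}=\langle Q_i,H_j\rangle\in[-1,1].$$
Given a context $K$, put
$$f=G\cdot K,\qquad Z(y)=R\binom{K(y)}{-K_0(y)},\qquad U=\sqrt{L(G,K)+\sigma}.$$
Then $\Delta=f-f_0$ equals $Q(x)\cdot Z(y)$. Since $Z_i=0$ whenever $Q_i=0$, orthogonality and (1) give
$$\|Z\|=\|\Delta\|\le\|t-f\|+\|\rho\|\le\sqrt2\,U+\sqrt8\,U\le5U.\tag{3}$$
For a second message $G'$ and the same $K$, we mark the corresponding objects by primes.

Inequality (3) is the source of relative accuracy. An error in $Q$ is multiplied by the small vector $Z$. Only the $4q^2$ entries of $R$ need a precision that depends on $\alpha$.

### 4.2. Arbitrary Messages

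**Theorem 1.** *If $X$ is viable, the set of all messages on $X$ can be partitioned into at most $\alpha^{-O(1)}\exp\big((W/\theta)^{O(1)}\big)$ $\theta$-classes.*

Proof: Let $\tau=\theta/(cW)$ for a sufficiently large constant $c$. Partition the pairs of probability vectors in $\mathbb R^q$ into $J=\tau^{-O(1)}$ cells of $\ell_1$-diameter at most $\tau$. Choose a pair $(u_j,v_j)$ in cell $j$, and put $\xi=\tau/J$.

For a message $G$, let $1_j(x)$ indicate that $H(x)$ lies in cell $j$. Define
$$\Gamma_j=\mathbb E_x\big[1_j\,QQ^{\mathsf T}\big],\qquad A_j(y)=\mathbb E_x\big[1_j(x)\,\rho(x,y)\,Q(x)\big].$$
By the Cauchy-Schwarz inequality, the entries of $\Gamma_j$ lie in $[-1,1]$, and $\|A_j\|=O(\sqrt\sigma)$.

*Step 1: These quantities nearly determine the loss.* By (2),
$$L(G,K)=L_0+\mathbb E\big[\Delta^2\beta(f_0,f)\big]-\mathbb E\big[\rho\,\Delta\,\chi(f_0,f)\big].$$
Put $\beta_j(y)=\beta\big(v_j\cdot K_0(y),\,u_j\cdot K(y)\big)$, and define $\chi_j$ in the same way. These functions do not depend on $G$. When $1_j(x)=1$, they are within $W\tau$ of $\beta(f_0,f)$ and $\chi(f_0,f)$. Substituting them and using $\Delta=Q\cdot Z$, we see that $L(G,K)$ differs from
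$$L_0+\sum_{j=1}^J\mathbb E_y\big[\beta_j\,Z^{\mathsf T}\Gamma_jZ-\chi_j\,A_j\cdot Z\big]\tag{4}$$
by at most $W\tau\,(\|Z\|^2+\|\rho\|\,\|Z\|)$.

*Step 2: A short record of these quantities.* Consider the operator $(\Phi g)(y)=\mathbb E_x[\rho(x,y)g(x)]$. Its squared singular values sum to $\|\rho\|^2\le8\sigma$. Hence at most $8/\xi^2$ singular values exceed $\xi\sqrt\sigma$. Call their right singular vectors *leading*.

Each coordinate of $A_j$ is $\Phi g$ for a function $g=1_jQ_i$ with $\|g\|\le1$. Suppose that two such functions $g,g'$ have all their leading coefficients within $\xi^2$ of each other. Splitting $g-g'$ into its leading part and the remainder gives
$$\|\Phi(g-g')\|\le\sqrt{8\sigma}\cdot\xi^2\cdot\frac{\sqrt8}{\xi}+2\xi\sqrt\sigma=10\,\xi\sqrt\sigma.\tag{5}$$

The *record* of $G$ lists the following numbers, each rounded down:

* the entries of $R$, to multiples of $\xi\sqrt\alpha$;
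* the entries of all $\Gamma_j$, to multiples of $\xi$;
* the leading coefficients of all $1_jQ_i$, to multiples of $\xi^2$.

Before rounding, all these numbers lie in $[-1,1]$. So there are at most $\alpha^{-2q^2}\xi^{-O(J/\xi^2)}$ records, which is within the stated bound.

*Step 3: Messages with equal records form a $\theta$-class.* Let $G,G'$ have the same record, and let $K$ be any context. Since $\sqrt\alpha\le U$, we have $\|Z'-Z\|=O(\xi U)$. By (3), both $\|Z\|$ and $\|Z'\|$ are $O(U)$. Thus (4) has error $O(W\tau U^2)$ for both messages.

The entries of $\Gamma_j-\Gamma_j'$ have absolute value at most $\xi$, and $\|A_j-A'_j\|=O(\xi U)$ by (5). Hence each of the $J$ summands in (4) changes by $O(W\xi U^2)$ when $G$ is replaced by $G'$. Altogether,
$$L(G',K)-L(G,K)\le O(W\tau U^2)\le\theta U^2$$
when $c$ is large enough. □

### 4.3. Messages with Few Parameters

Theorem 1 is independent of $|X|$, but exponential in a power of $1/\theta$. We also need a bound that is useful when $\theta$ is about $\varepsilon/n$. We use two classical results.

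* (Johnson and Lindenstrauss [19].) For any $M\ge2$ points in a Euclidean space, some linear map into dimension $O(\log M)$ multiplies every pairwise distance by a factor in $[1/2,2]$.
* (Warren [20].) Any $b\ge s$ real polynomials of degree at most $g$ in $s$ variables take at most $(12gb/s)^s$ sign vectors in $\{+,-\}^b$.

**Lemma 1.** *Let $s\ge2$ and $0<\tau\le1/2$. Let $F$ be a polynomial map of degree at most $s$ from $\mathbb R^s$ to a Euclidean space of any finite dimension. If $M$ points of its image lie in the unit ball and have pairwise distances at least $\tau$, then $M\le(s/\tau)^{O(s)}$.*

Proof: Assume $M\ge2$. Apply the first result to the points together with the origin. Their images lie in $[-2,2]^h$, where $h=O(\log M)$, and are at least $\tau/2$ apart.

Take an axis-parallel grid of spacing $\tau/(4\sqrt h)$, shifted so that no image lies on a grid hyperplane. Its cells have diameter $\tau/4$. Hence any two images are separated by one of the $b=O(h^{3/2}/\tau)$ grid hyperplanes that meet the cube.

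These hyperplanes pull back to $b$ polynomials of degree at most $s$ on $\mathbb R^s$, which take at least $M$ sign vectors. Repeating polynomials if $b<s$, we get $M\le(12(b+s))^s$. Put $u=M^{1/s}$. Then $h=O(s\ln u)$ and $(\ln u)^{3/2}=O(\sqrt u)$. Therefore $u=O(s^{3/2}\sqrt u/\tau)$, which gives $u=O(s^3/\tau^2)$. □

**Theorem 2.** *Let $X$ be viable and $s\ge2$. Consider a set of messages of the form $G_p$, $p\in\mathbb R^s$, where each entry of each $G_p(x)$ is a fixed polynomial in $p$ of degree at most $s$. This set can be partitioned into at most $\alpha^{-O(1)}(sW/\theta)^{O(s)}$ $\theta$-classes.*

Proof: Let $\tau=\theta/(cW)$ for a large constant $c$. Every frame has the form $V(G_p,G_0)$ and has norm at most $\sqrt{2q}$. This expression is a polynomial of degree at most $s+1$ in the $s+4q^2$ variables $(p,V)$. By Lemma 1, after rescaling, a maximal $\tau$-separated set of frames has at most $(s/\tau)^{O(s)}$ members.

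Assign each frame to a nearest member. Group the messages by that member and by the entries of $R$, rounded down to multiples of $\tau\sqrt\alpha$. The number of groups is as stated.

Let $G,G'$ be in one group, so that $\|Q'-Q\|\le2\tau$, and let $K$ be a context. Independence of $x$ and $y$ gives
$$\|f'-f\|\le\|Q'-Q\|\,\|Z\|+\|Q'\|\,\|Z'-Z\|=O(\tau U).$$
By (2) and (1),
$$L(G',K)-L(G,K)\le W\|f'-f\|^2+W\|t-f\|\,\|f'-f\|=O(W\tau U^2).$$
This is at most $\theta U^2$ when $c$ is large enough. □

## 5. NAT Compression by Pruned Bipartition Search

### 5.1. Compression Algorithm

The algorithm builds trees over larger and larger sets of causes, and discards those that other trees can replace. For a tolerance $\theta$, define
$$\mathrm{best}(G)=\min_KL(G,K),\qquad \mathrm{gap}(G',G)=\max_K\big[L(G',K)-(1+\theta)L(G,K)\big].$$
A context chooses $K(y)$ separately for each $y$. So each quantity is an average, over $y$, of the extreme value of a function on $I^q$. That function is $3W$-Lipschitz in the maximum norm. A grid search therefore estimates both quantities to within $\theta\sigma$ in time $(NW/(\theta\alpha))^{O(1)}$.

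**Algorithm 1.** *Prune(Pool, θ, σ)*

```
1  Kept = ∅;
2  for each tree in Pool, with message G, do
3     estimate best(G) to within σ;
4     if the estimate exceeds 3σ, skip this tree;
5     for each message G' of a tree in Kept, estimate gap(G',G) to within θσ;
6     if all estimates in line 5 exceed 2θσ, add the tree to Kept;
7  return Kept;
```

For a pool of trees over $X$, the thresholds give two properties.

* **(P1)** If a tree of the pool has message $G$ with $\mathrm{best}(G)\le2\sigma$, then some kept message $G'$ satisfies $L(G',K)\le(1+\theta)L(G,K)+3\theta\sigma$ for all $K$.
* **(P2)** If any tree is kept, then $X$ is viable. At most one tree is kept from any $\theta$-class, since $\mathrm{gap}\le\theta\sigma$ within a class.

Pruning at every node requires $\theta=O(\varepsilon/n)$, which is too small for Theorem 1. Theorem 2 allows this tolerance, but it gives a single-exponential bound only for about $n/\log n$ parameters. We therefore use two tolerances. Put
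$$\ell=\lceil\log_2(nW/\varepsilon)\rceil,\qquad m=\lceil n/\ell\rceil,\qquad\theta_1=\frac{\varepsilon}{80n},\qquad\theta_2=\frac{\varepsilon}{40\ell}.$$

Each stored tree has a *load*. An input node has load 1 and is *open*. When two trees are joined by a gate, their loads are added. If the sum is below $2m$, the new tree is open and is pruned with $\theta_1$. Otherwise it is *sealed*: it is pruned with $\theta_2$, and its load is reset to $m$.

**Algorithm 2.** *Compress(t, μ, library, ε, α)*

```
1  for σ = α, 2α, 4α, ..., up to the first value at least W, do
2     empty all lists;
3     for each cause c_i, Open({c_i},1) = Prune(A_i, θ1, σ);
4     for each X ⊆ C with |X| ≥ 2, in order of increasing size, do
5        for each ordered bipartition (X1,X2) of X, each stored tree over X1,
            each stored tree over X2, and each gate in B, form the joined tree;
6        for w = 2 to 2m-1,
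            Open(X,w) = Prune(joined trees with load sum w, θ1, σ);
7        Sealed(X) = Prune(joined trees with load sum at least 2m, θ2, σ);
8     save the stored trees over C as candidates;
9  estimate D of every candidate to within α/4;
10 return a candidate with the least estimate;
```

### 5.2. Analysis

**Theorem 3.** *Compress returns a tree with distance at most $(1+\varepsilon)\mathrm{OPT}+\alpha$, where OPT is the minimum over all trees over $C$ built from the library.*

Proof: By (1), $\mathrm{OPT}\le W$. Consider the first iteration with $\sigma\ge\mathrm{OPT}$. It has $\sigma\le\max(\alpha,2\,\mathrm{OPT})$.

Take an optimal tree. Label its nodes with loads, and as open or sealed, by the rule above. As the tree is assembled from its inputs, the total load of the pieces starts at $n$. It is unchanged by an open join, falls by at least $m$ at each sealing, and stays positive. So there are at most $n/m\le\ell$ sealed nodes. Let $\theta_v$ be $\theta_1$ for an open node $v$ and $\theta_2$ for a sealed one. Then
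$$\sum_v\theta_v\le2n\theta_1+\ell\theta_2=\varepsilon/20.$$

We visit the nodes from the inputs upward. At each node, we replace its subtree by a stored tree with the same causes, load and status. We claim that the distance $D$ of the current complete tree satisfies
$$D+3\sigma\le(\mathrm{OPT}+3\sigma)\prod_{v\text{ visited}}(1+\theta_v).\tag{6}$$
This holds initially. The product is at most $1+\varepsilon/10$, so (6) implies
$$D\le\mathrm{OPT}+0.4\,\varepsilon\sigma\le2\sigma.$$

When $v$ is visited, its current subtree is either an input node or a join of two stored trees. It therefore belongs to the appropriate pool. If $G$ is its message and $K$ is its current context, then $\mathrm{best}(G)\le L(G,K)=D\le2\sigma$. By (P1), a stored replacement gives a distance $D'$ with $D'+3\sigma\le(1+\theta_v)(D+3\sigma)$. This proves (6).

After the top node is visited, the current tree is a candidate. Lines 9 and 10 lose at most $\alpha/2$. The returned distance is thus at most $\mathrm{OPT}+0.4\,\varepsilon\sigma+\alpha/2\le(1+\varepsilon)\mathrm{OPT}+\alpha$. □

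**Theorem 4.** *For fixed $\kappa$ and $q$, Compress runs in time $(N/\alpha)^{O(1)}\exp\big((W/\varepsilon)^{O(1)}\big)$.*

Proof: By (P2) and Theorem 1, every sealed list has size at most
$$M=\alpha^{-O(1)}\exp\big((W\ell/\varepsilon)^c\big)$$
for a constant $c$. We have $(W\ell/\varepsilon)^c\le\ell^{2c}+(W/\varepsilon)^{2c}$ and $\ell^{2c}=O(n+W/\varepsilon)$. Since $2^n\le2N$, the size $M$ is within the stated bound.

Next consider an open tree. Its load is $m$ times its number of maximal sealed subtrees, plus its number of input nodes outside them. The load is below $2m$. Hence the tree consists of at most one sealed subtree, fewer than $2m$ other inputs, and the gates joining them.

Given $X$, there are at most $1+2^nM$ choices of the sealed subtree, counting its absence. This choice determines the other causes. There are then at most $(2m)!\,4^{2m}$ ways to arrange the pieces in an ordered binary tree.

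Fix these choices, and regard the entries of the tables outside the sealed subtree as variables. The message is a polynomial of degree at most $4m$ in $O(m)$ variables. By (P2) and Theorem 2 with $s=O(m)$, every open list has size at most
$$(1+2^nM)\,\alpha^{-O(1)}\,(mW/\theta_1)^{O(m)}.$$
The last factor is $2^{O(m\ell)}=2^{O(n+\ell)}=(NW/\varepsilon)^{O(1)}$. So open lists are also within the bound.

Each iteration of line 1 considers at most $3^n$ pairs $(X_1,X_2)$. The pool sizes and pruning times are polynomial in the list sizes, the library size, $N$, $W/\varepsilon$ and $1/\alpha$. There are $O(\log(W/\alpha))$ iterations. □

We can now state the main result.

**Theorem 5.** *Fix $\kappa$. Given a target CPT with $N$ rows and domain sizes at most $\kappa$, positive product row weights, and $\varepsilon,\alpha\in(0,1]$, a deterministic algorithm computes a model $f$ with*
$$D(f)\le(1+\varepsilon)\,\mathrm{OPT}+\alpha$$
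*in each of the following settings.*

1. *The distance is squared Euclidean, $f$ is a NAT model, and OPT ranges over all NATs and all real parameters. The time is $(N/\alpha)^{O(1)}\,2^{\mathrm{poly}(1/\varepsilon)}$.*
2. *The distance is KL, $f$ is a $\lambda$-smoothed NAT model, and OPT ranges over all such models. The time is $(N/\alpha)^{O(1)}\,2^{\mathrm{poly}(1/(\varepsilon\lambda))}$.*

Proof: Use the $q=\eta+2$ states $\bot,0,\dots,\eta$. Let $\mathcal B$ consist of the two-input direct and dual gates. Both operations are associative. Hence every NAT can be written with two-input gates, and merging adjacent gates of equal type converts it back. Let $O$ be the output rule of Definition 1, followed by smoothing in setting 2.

Let $\mathcal A_i$ consist of the input tables of Definition 1 whose probabilities are multiples of $1/g$, where $g=\lceil4n\kappa W/\alpha\rceil$. There are at most $(g+1)^{\kappa^2}$ of them.

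Every single-causal distribution is within total variation $\kappa/g$ of one on this grid. By coupling the $n$ draws, rounding an optimal model changes each CPT entry by at most $n\kappa/g$. It therefore changes the distance by at most $\alpha/4$. Apply Theorems 3 and 4 with $\alpha/2$ in place of $\alpha$. The result has distance at most $(1+\varepsilon)(\mathrm{OPT}+\alpha/4)+\alpha/2\le(1+\varepsilon)\mathrm{OPT}+\alpha$. □

Smoothing leaves each entry at least $1-(\eta+1)\lambda$ times its old value, so it increases the KL distance $D$ by at most $2\lambda$. The output in setting 2 therefore has distance at most $(1+\varepsilon)(D^*+2\lambda)+\alpha$, where $D^*$ is the optimum over unsmoothed NAT models.

## 6. A Lower Bound for Accurate Compression

In $k\times k$ Clique, one is given a graph on $[k]\times[k]$. The question is whether some $\pi:[k]\to[k]$ makes the vertices $(i,\pi(i))$ pairwise adjacent. Under ETH, this cannot be decided in time $2^{o(k\log k)}$ [17, Theorem 2.4].

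**Theorem 6.** *Consider binary variables, uniform weights and squared Euclidean distance. Let $\varepsilon=n^{-40}$ and $\alpha=2^{-n}n^{-85}$. Under ETH, no algorithm running in time $2^{o(n\log n)}$ always finds a NAT model with distance at most $(1+\varepsilon)\mathrm{OPT}+\alpha$. In particular, no scheme with this guarantee runs in time $(N/\alpha)^{O(1)}\,2^{O(\varepsilon^{-1/40})}$.*

Proof: Given an instance of $k\times k$ Clique, create $n=6k$ causes on two sides $s\in\{1,2\}$. They are the *choosers* $a^s_i$, the *centres* $z^s_j$ and the *anchors* $w^s_j$, for $i,j\in[k]$. Put
$$\delta=n^{-24},\qquad h=n^{-36},\qquad g=h\delta^2=n^{-84}.$$

Call $\{a^1_i,z^1_j,a^2_{i'},z^2_{j'}\}$ a *reward row* if $(i,j)=(i',j')$, or if $i\ne i'$ and these two vertices are adjacent. Let $\mathcal R$ be the set of reward rows, so $|\mathcal R|\le k^4$. For all $s,i,j$, set
$$t(\{w^s_j\})=t(\{w^s_j,z^s_j\})=3n\delta,\qquad t(\{a^s_i\})=t(\{a^s_i,z^s_j\})=\delta.$$
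Set $t=h$ on reward rows and $t=0$ on all remaining rows. The table can be written in time $2^{O(k)}$. Define
$$\Lambda(f)=2^nD(f)=\sum_S(t(S)-f(S))^2,\qquad\Lambda_0=2k(k-1)\delta^2+|\mathcal R|h^2\le n^2\delta^2.$$

*Step 1: A clique gives a good model.* Let $\pi$ be a solution. For each centre $z^s_j$, form a dual gate with two inputs. One is $z^s_j$. The other is the direct combination of $w^s_j$ and all $a^s_i$ with $\pi(i)=j$. Combine these dual gates by a direct gate. The reinforcement graph is then a forest of stars. Give centres the parameter 0, choosers $\delta$, and anchors $3n\delta$.

For nonempty $S$, we have $f(S)=0$ if some centre in $S$ has no neighbour in $S$. Otherwise, $f(S)$ is the product of the parameters of the non-centres in $S$.

Consider first the rows with at most one non-centre. The only errors are on the $2k(k-1)$ rows $\{a^s_i,z^s_j\}$ with $j\ne\pi(i)$, and each costs $\delta^2$. On the rows with at least two non-centres, the sum of $f^2$ is at most
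$$\sum_{b\ge2}(2n)^b(3n\delta)^{2b}\le648\,n^6\delta^4\le g/4.$$
Finally, $k^2$ reward rows have value $\delta^2$. Hence
$$2^n\,\mathrm{OPT}\le\Lambda_0-(2k^2-\tfrac14)g.$$
Since $\varepsilon\Lambda_0+2^n\alpha\le n^{-86}+n^{-85}\le g/4$, the model returned by the algorithm satisfies
$$\Lambda(f)\le\Lambda_0-(2k^2-\tfrac12)g.\tag{7}$$

It remains to show that any NAT model satisfying (7) reveals a clique. Write $u\sim v$ for adjacency in its reinforcement graph. We use four consequences of Definition 1.

* If $u\sim v$, then $f(\{u,v\})\ge\max(p_u,p_v)$.
* If $u\not\sim v$, then $f(\{u,v\})=p_up_v$.
* For every $S$, $f(S)\le\sum_{v\in S}p_v$.
* For nonempty $S$, $f(S)$ is the product of the values of $f$ on the connected components of the graph induced by $S$.

*Step 2: Each chooser has at most one centre neighbour.* By (7), every entry of $f$ is within $n\delta$ of its target. So all parameters are at most $4n\delta$, and anchor parameters are at least $2n\delta$.

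An anchor cannot be adjacent to any cause other than its own centre, since that pair has target 0. It must be adjacent to its own centre, since otherwise that pair has value at most $16n^2\delta^2<2n\delta$.

If two centres $z,z'$ were adjacent, they would form an induced path $w,z,z',w'$ with their anchors. So centres are pairwise nonadjacent. If a chooser $a$ were adjacent to two centres $z,z'$, then $w,z,a,z'$ would be an induced path. This is impossible as well.

*Step 3: The graph is a forest of stars.* Let $\nu$ count the choosers with no centre neighbour on their own side. There are $2k(k-1)+\nu$ nonadjacent pairs $\{a,z\}$ of a chooser and a centre on the same side. Each costs
$$(\delta-p_ap_z)^2\ge\delta^2-8n\delta^2p_z.$$
A centre $z$ occurs in at most $k$ such pairs. Its row $\{z\}$ costs $p_z^2$, and
$$\tfrac12p_z^2-8nk\delta^2p_z\ge-32n^2k^2\delta^4.$$
Summed over all centres, the right side is at least $-n^5\delta^4=-n^{-7}g$. Adding the single-chooser rows, the rows of adjacent choosers, and the reward rows gives
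$$\Lambda(f)\ge\Lambda_0+P-2hF-n^{-7}g,\tag{8}$$
where $F=\sum_{S\in\mathcal R}f(S)$ and
$$P=\nu\delta^2+\sum_a(p_a-\delta)^2+\frac12\sum_zp_z^2+\sum_{\{a,a'\}:\,a\sim a'}\max(p_a,p_{a'})^2.$$

We have $F\le16nk^4\delta$, so $2hF\le n^{-7}\delta^2/40$. Then (7) and (8) give $P\le n^{-7}\delta^2$. It follows that $\nu=0$, that every $|p_a-\delta|$ and every $p_z$ is at most $n^{-3}\delta$, and that no two choosers are adjacent. The graph is therefore a forest of stars, in which $a^s_i$ is adjacent to $z^s_{\pi_s(i)}$ for two maps $\pi_1,\pi_2:[k]\to[k]$.

*Step 4: The maps give a clique.* Call a reward row *matched* if $j=\pi_1(i)$ and $j'=\pi_2(i')$. A matched row has two components, and its value is at most $(1+2n^{-3})^2\delta^2$. An unmatched row has at least three components, and its value is at most $8\delta^3$. If fewer than $k^2$ reward rows were matched, then
$$F\le(k^2-1)(1+5n^{-3})\delta^2+8k^4\delta^3\le(k^2-\tfrac34)\delta^2,$$
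and (8) would contradict (7).

So every pair $i,i'$ yields a matched reward row. The pairs with $i=i'$ show that $\pi_1=\pi_2$. The other pairs show that this map is a solution.

To decide the instance, run the compression algorithm, read $\pi_1$ from the returned NAT if it is defined, and test it. Time $2^{o(n\log n)}$ would be $2^{o(k\log k)}$, contradicting ETH. For our $\varepsilon$ and $\alpha$, the last running time in the theorem is $2^{O(n)}$, so it is excluded too. □

## 7. Compression into Other Models

Theorems 3 and 4 hold for any library. They also hold when the shape of the tree is prescribed. In that case, line 5 uses only the bipartitions of that shape, and the proofs are unchanged.

**Corollary 1.** *For fixed $\kappa$ and $q$, the Euclidean guarantee of Theorem 5 holds for parent divorcing [21], that is, for binary trees of $q$-state hidden variables with arbitrary stochastic tables.*

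Proof: Put all tables on a grid of spacing $\alpha/(cn)$, for a large constant $c$, and use the coupling in the proof of Theorem 5. Run Compress once for each output table on the grid. □

**Corollary 2.** *Given a Boolean truth table with $N$ rows, a read-once formula over $\wedge,\vee,\neg$ and constants whose number of errors is at most $1+\varepsilon$ times the minimum can be found in time $N^{O(1)}2^{\mathrm{poly}(1/\varepsilon)}$.*

Proof: Take $q=2$, the four unary Boolean functions as input tables, the gates $\wedge,\vee$, and the identity as output table. With uniform weights, the Euclidean $D$ is the fraction of errors. Use accuracy parameters $\varepsilon/2$ and $\varepsilon/(2N)$, and note that every distance is a multiple of $1/N$. □

Finally, we consider real tensors. A *tree tensor network of rank $k$* is a binary tree over the $n$ modes. Each input node carries vectors $u_i(x_i)\in\mathbb R^k$. Each other node carries a bilinear map $\mathbb R^k\times\mathbb R^k\to\mathbb R^k$, with coefficients $b_{jj'l}$. The network represents the tensor $B$ whose entry $B(x)$ is the first coordinate computed at the top node.

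**Corollary 3.** *Fix $k$ and $\kappa$. Let $A$ be a rational tensor with $N$ entries, mode sizes between 2 and $\kappa$, and $\|A\|_F\le1$. In time $(N/\alpha)^{O(1)}2^{\mathrm{poly}(1/\varepsilon)}$, one can find a rank-$k$ network $B$ with*
$$\|A-B\|_F^2\le(1+\varepsilon)\inf_{B'}\|A-B'\|_F^2+\alpha.$$
*Here $B$ and $B'$ range over rank-$k$ networks, either on all trees or on one prescribed tree.*

Proof: Rescaling a network optimally gives $\|B\|_F\le1$. Orthonormalize the coordinate functions at the nodes below the top, from the inputs upward, and set the unused top coordinates to zero. All coefficients then lie in $[-1,1]$. Each $B(x)$ is a sum of $2^{O(n)}$ products of $2n-1$ coefficients. So a grid of spacing $\alpha\,2^{-cn}$, for a large constant $c$, loses at most $\alpha/4$ in squared error. It leaves $(N/\alpha)^{O(1)}$ choices at each node.

We encode these choices as stochastic tables on the states $0,\pm1,\dots,\pm k$.

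* An input with vector $u$ emits $\mathrm{sign}(u_j)\,j$ with probability $|u_j|/k$.
* On states $sj$ and $s'j'$, where $s,s'$ are signs, a gate emits $ss'\,\mathrm{sign}(b_{jj'l})\,l$ with probability $|b_{jj'l}|/k$.
* All remaining probability goes to state 0. A gate with an input 0 emits 0.

By induction, the vector $(G_j-G_{-j})_{j\in[k]}$ at a node equals the network's vector divided by $k^v$, where $v$ is the number of nodes in its subtree. Let the output table give $e^1$ the probability 1 on state $+1$, 0 on state $-1$, and $1/2$ otherwise. Then $f(e^1|x)=\frac12+\gamma B(x)$, where $\gamma=\frac12k^{1-2n}$.

Take the target $\frac12+\gamma A(x)$ and uniform weights. Then $D(f)=\gamma^2\|A-B\|_F^2/N$. Apply Theorems 3 and 4 with additive term $\gamma^2\alpha/(2N)$, whose inverse is $N^{O(1)}/\alpha$. □

For $k\ge\kappa$, a prescribed caterpillar tree gives the tensor trains of rank $k$. For bounded rank and mode sizes, Corollary 3 thus replaces the superpolynomial dependence on $N$ in [9] by a polynomial one, at the price of the term $\alpha$. The algorithm of [9] remains preferable for a few large modes.

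## 8. Conclusion

For bounded domains and product row weights, the structure and parameters of a NAT model can be optimized together in time polynomial in the table size. The error is within any fixed factor $1+\varepsilon$ of the optimum, plus an inverse polynomial term. This holds for squared Euclidean distance, and for KL distance with a fixed smoothing floor. Under ETH, sufficiently accurate Euclidean compression cannot be done in time $2^{o(n\log n)}$. Up to a constant in the exponent, this threshold is the size of the database of all NATs.

These results concern computational complexity. The exponents are large and depend on the domain size, and we have not implemented the algorithm. Relative-error guarantees for unsmoothed KL distance, and for row weights that are not a product distribution, remain open.
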